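# Preconditioned eigensolvers for monotone nonlinear eigenvalue problems: when the sharp linear estimate survives, and a nonasymptotic Lanczos estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

Knyazev and Neymeyr proved a short and sharp convergence estimate for preconditioned inverse iteration applied to a symmetric definite pencil. We study the nonlinear problem $B(\mu)u=\mu Au$, where $A$ is positive definite and $B$ is symmetric and nonincreasing.

Their estimate, and Neymeyr's sharp estimate for steepest ascent, hold with the same factors in every spectral gap on which $B$ has a nonnegative matrix Schwarzian derivative. The lower spectral bound in these factors is now defined by a second differential inequality. Conversely, every $C^3$ nonlinearity with negative definite first and positive definite second derivative that violates the Schwarzian condition gives a problem on which their estimate fails.

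For every $B$ that is convex or $C^2$, and a fixed positive definite preconditioner, we also prove a nonasymptotic estimate for the restarted preconditioned block Lanczos method, valid throughout each gap. With $\lceil\sqrt{\kappa/\xi}\,\rceil$ inner steps, where $\kappa$ is the preconditioned condition number and $\xi$ the relative gap, each restart reduces a determinantal error measure by the factor $2/3$. A lack of convexity enters the resulting eigenvalue bound only through a constant factor, and this dependence cannot be removed.

*Key words:* nonlinear eigenvalue problem, preconditioning, Rayleigh functional, inverse iteration, Lanczos method, Schwarzian derivative

*MSC:* 65F15, 65H17, 47A63

## 1 Introduction

Let $A$ be a real symmetric positive definite matrix of order $n$. Let $B(s)$, $s\in J=(\mu_*,\infty)$, be a continuous family of real symmetric matrices, nonincreasing in the sense of quadratic forms. A family given only up to some point may be continued as a constant. We seek the largest eigenvalues of

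$$\Phi(\mu)u=0,\qquad \Phi(s)=sA-B(s). \tag{1}$$

In the variable $\lambda=1/\mu$, this is a vibration problem whose mass matrix grows with the frequency. Such problems describe fluid–solid structures and dispersive media. They also appear when unknowns are eliminated from a linear eigenproblem.

We write $X[u]=(u,Xu)$. Let $\theta_1(s)\ge\dots\ge\theta_n(s)$ be the eigenvalues of $A^{-1}B(s)$. The $j$th eigenvalue $\mu_j$ of (1) is the solution of $\theta_j(s)=s$, which is unique if it exists. Thus there are at most $n$ eigenvalues, counted with multiplicity. The Rayleigh quotient is replaced by the *Rayleigh functional* $\mu(u)$, the root of $\Phi(s)[u]=0$; see Voss and Werner (1982). For $u\ne0$, we have $\mu(u)\ge s$ exactly when $\Phi(s)[u]\le0$.

A *gap* is a bounded interval $(\alpha,\beta)$, $\alpha\in J$, that contains no eigenvalue. Given a gap and a number $\mu_{\min}\le\alpha$, put

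$$\Delta(s)=\frac{\beta-s}{s-\alpha},\qquad \xi=\frac{\beta-\alpha}{\beta-\mu_{\min}}.$$

The preconditioner $T$ is symmetric positive definite, with

$$\|I-T^{-1}A\|_A\le\gamma<1,\qquad \kappa=\frac{1+\gamma}{1-\gamma}. \tag{2}$$

One step of *preconditioned inverse iteration* (PINVIT) is

$$u'=u-\frac{1}{\mu-\mu_{\min}}\,T^{-1}\Phi(\mu)u,\qquad \mu=\mu(u). \tag{3}$$

In *preconditioned steepest ascent*, $u'$ maximizes the Rayleigh functional on $\operatorname{span}\{u,T^{-1}\Phi(\mu)u\}$.

Suppose that $B$ is constant, $B\ge\mu_{\min}A$, and $\mu\in(\alpha,\beta)$. Then $\mu'=\mu(u')$ satisfies

$$\mu'>\mu,\qquad \Delta(\mu')\le q^2\Delta(\mu), \tag{4}$$

where

$$q=1-(1-\gamma)\xi\ \text{ for PINVIT},\qquad q=\frac{\kappa-\xi}{\kappa+\xi}\ \text{ for steepest ascent}. \tag{5}$$

The first factor is due to Knyazev and Neymeyr (2003, Theorem 5), who built on Neymeyr (2001). The second is due to Neymeyr (2012), up to a shift of $B$. Both are sharp. In these sources $\alpha,\beta$ are consecutive eigenvalues and $\mu_{\min}$ is the smallest one. The form above follows by appending three uncoupled coordinates with these eigenvalues. A short proof for PINVIT is given by Argentati et al. (2017). More recent work on linear pencils relaxes the condition on the initial vector (Alimisis et al., 2024) or proves local acceleration (Shao et al., 2024).

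Less is known for nonlinear problems. Solov'ëv (2006) derives grid-independent estimates for preconditioned gradient-type methods in the monotone case. Szyld and Xue (2016) study preconditioned conjugate gradient methods for problems with a variational characterization. Liang and Li (2015) and Benner and Liang (2022) obtain asymptotic estimates with Chebyshev factors. Kressner et al. (2014) treat definite pencils, and thereby hyperbolic quadratic problems after linearization.

Two questions appear to have remained open. For which nonlinearities does (4) hold? And does a preconditioned method attain the order $\sqrt{\kappa/\xi}$ of conjugate gradients from every point of a gap, and not only close to convergence?

Section 2 gives a sufficient condition for (4), and Section 3 proves a converse. Section 4 answers the second question by a self-contained argument. Section 5 contains examples. Arithmetic is exact throughout, and the small projected problems are assumed to be solved exactly.

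## 2 Preconditioned inverse iteration

Let $B$ be $C^3$ on a gap. We impose two conditions there, for all $x,y\in\mathbb R^n$:

$$\frac{d^3}{ds^3}\,B(s)[x+sy]\le0, \tag{6}$$

$$\frac{d^2}{ds^2}\,\frac{(B(s)-\mu_{\min}A)[x+sy]}{s-\mu_{\min}}\ge0. \tag{7}$$

They are equivalent, respectively, to

$$\begin{pmatrix}B'&B''/2\\ B''/2&B'''/6\end{pmatrix}\le0,\qquad
\begin{pmatrix}B-\mu_{\min}A&B'\\ B'&\dfrac{B''}{2}+\dfrac{B'}{s-\mu_{\min}}\end{pmatrix}\ge0. \tag{8}$$

Indeed, with $z=x+sy$, the derivatives in (6) and (7) are positive multiples of these two forms at $(y,z)$ and at $(y-z/(s-\mu_{\min}),z)$.

If $B'<0$, condition (6) says that the matrix Schwarzian derivative $(B')^{-1}B'''-\frac32((B')^{-1}B'')^2$ has nonnegative eigenvalues. For scalar functions this is the Dobsch–Donoghue criterion for $-B$ to be monotone of order two (Donoghue, 1974). A scalar formulation with polynomial multipliers is used by Heinävaara (2019). Condition (7) defines what a lower spectral bound means for a nonlinear problem. For constant $B$ it reduces to $B\ge\mu_{\min}A$.

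The basic example, with $\mu_{\min}=0$, is

$$B(s)=\frac{s}{s-t}X=X+\frac{t}{s-t}X,\qquad X\ge0,\quad 0\le t<s. \tag{9}$$

It satisfies both conditions because $X[x+sy]/(s-t)$ differs from $X[x+ty]/(s-t)$ by an affine function of $s$. For $\mu_{\min}=0$, both conditions are preserved under addition.

**Theorem 1** *Let (6) and (7) hold on a gap $(\alpha,\beta)$, with $\mu_{\min}\le\alpha$. Let $T$ satisfy (2), and let $\mu(u)\in(\alpha,\beta)$. Then PINVIT and preconditioned steepest ascent satisfy (4) with the factors (5).*

A function satisfying (6) need not be analytic, so in general (1) is not a Schur complement of a linear pencil. The proof instead constructs, for each step, a pencil that is at least as difficult as the nonlinear problem. It rests on rational osculation, an idea familiar from secular equations (Bunch et al., 1978).

**Lemma 2** *A positive definite $C^2$ matrix function $S$ has a concave inverse if and only if $S(s)[x+sy]$ is convex in $s$ for all $x,y$.*

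PROOF. With $z=x+sy$, the second derivative is $S''[z]+4(z,S'y)+2S[y]$. For fixed $s$ and $z$, its minimum over $y$ is

$$(S''-2S'S^{-1}S')[z]=-(S^{-1})''[Sz].\qquad\square \tag{10}$$

**Lemma 3** *Let $\mu_{\min}=0<\alpha$, and suppose that (6), (7), $B>0$ and $B'<0$ hold on the gap. Given $\alpha<\mu<\nu<\beta$, there are a matrix $Q>0$ of order $n$ and a symmetric matrix $\mathcal B$ of order $2n$ such that, with $\mathcal A=A\oplus Q^{-1}$:*

*(a) $\mathcal B\ge0$;*

*(b) the pencil $s\mathcal A-\mathcal B$ has no eigenvalue in $(\alpha,\beta)$;*

*(c) $(\mu\mathcal A-\mathcal B)(x,x)=(\Phi(\mu)x,0)$ for all $x$;*

*(d) $(\nu\mathcal A-\mathcal B)[(x,z)]\ge\Phi(\nu)[x]$ for all $x,z$.*

PROOF. Put

$$C=B(\mu),\qquad S(s)=\frac{C-B(s)}{s-\mu}>0,\qquad N(s)=S(s)^{-1},$$

where $S(\mu)=-B'(\mu)$. The function $g(s)=(C-B(s))[x+sy]$ vanishes at $\mu$, and $g'''\ge0$ by (6). Hence

$$S(s)[x+sy]=\int_0^1g'(\mu+t(s-\mu))\,dt$$

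is convex, and $N$ is concave by Lemma 2. Write the tangent of $N$ at $\nu$ as $L(s)=Q+(s-\mu)P$. Then

$$L(s)\ge N(s)>0\ \text{ on the gap},\qquad L(\nu)=N(\nu). \tag{11}$$

In particular, $Q=L(\mu)>0$.

We next bound $P$ from below. For $s>\mu$ we have $0<C-B(s)<C$, so

$$Z(s):=N(s)-(s-\mu)C^{-1}>0.$$

The identity $\big((C-B)^{-1}-C^{-1}\big)^{-1}=C(B^{-1}-C^{-1})C$ gives

$$\frac{sB(s)^{-1}-\mu C^{-1}}{s-\mu}=C^{-1}+sC^{-1}Z(s)^{-1}C^{-1}.$$

By (7) and Lemma 2, $sB(s)^{-1}$ is concave, so the left side is nonincreasing. Thus $Z(s)/s$ is nondecreasing, and $\nu Z'(\nu)\ge Z(\nu)$. Since $Z'(\nu)=P-C^{-1}$ and $Z(\nu)=Q+(\nu-\mu)(P-C^{-1})$, this reads

$$P\ge C^{-1}+Q/\mu. \tag{12}$$

Define

$$\mathcal B[(x,z)]=C[x]+\mu Q^{-1}[z]-P^{-1}[x-z].$$

The minimum of $C[x]+\mu Q^{-1}[z]$ for a given $x-z$ is $(C^{-1}+Q/\mu)^{-1}[x-z]$. So (12) implies (a). We also have

$$(s\mathcal A-\mathcal B)[(x,z)]=(sA-C)[x]+P^{-1}[x-z]+(s-\mu)Q^{-1}[z], \tag{13}$$

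and setting $s=\mu$ gives (c).

Diagonalize $P$ and $Q$ by one congruence. Since $L(s)>0$, the $(z,z)$ block in (13) is positive definite on the gap. Minimization over $z$ gives the Schur complement

$$\widetilde\Phi(s)=\Phi(\mu)+(s-\mu)\big(A+L(s)^{-1}\big).$$

The same formula with $N$ in place of $L$ gives $\Phi(s)$. By (11), $\widetilde\Phi(\nu)=\Phi(\nu)$, which proves (d).

By (11) again, $\widetilde\Phi(s)$ lies between $\Phi(\mu)$ and $\Phi(s)$ in the order of quadratic forms. These two matrices are nonsingular and have the same inertia, because the gap contains no eigenvalue. Hence $\widetilde\Phi(s)$ is nonsingular, which proves (b). □

PROOF of Theorem 1. Define $\nu$ by $\Delta(\nu)=q^2\Delta(\mu)$. We must show that

$$\Phi(\nu)[v]\le0, \tag{14}$$

where $v=u'$ for PINVIT, and $v$ is some nonzero vector of the trial plane for steepest ascent.

The residual $r=\Phi(\mu)u$ is nonzero, and $(u,r)=0<(T^{-1}r,r)$. So $u$ and $T^{-1}r$ are independent. Consequently $u'\ne0$, the trial plane depends continuously on the data, and (14) passes to limits.

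Shifting $s$ and $B$, we may take $\mu_{\min}=0$. Shrink the gap slightly, so that $\alpha>0$ and $\Phi$ is nonsingular on $[\alpha,\beta]$. On this interval add $\eta sA/(s-t)$ to $B$, where $0<t<\alpha$ and $\eta>0$ is small. By (9), the hypotheses are preserved, and now $B>0$ and $B'<0$. It suffices to prove (14) in this case, and then to let $\eta\to0$ and restore the gap.

Apply the linear method to the pencil of Lemma 3, starting from $(u,u)$, with the preconditioner $T\oplus Q^{-1}$. This preconditioner satisfies (2) with respect to $\mathcal A$. By (c), the initial Rayleigh quotient is $\mu$, and the preconditioned residual is $(T^{-1}r,0)$. The new iterate therefore has the form $(v,z)$, with $v\neq 0$ of the required kind.

By (a), (b) and the linear estimate (4), its Rayleigh quotient is at least $\nu$. Property (d) now gives (14). □

**Remark 4** The factors in Theorem 1 are sharp, since constant $B$ is included. Apart from their role in (7), the derivatives of $B$ do not enter the estimate. The theorem also holds for any Rayleigh–Ritz method whose trial subspace contains $u$ and $T^{-1}\Phi(\mu)u$. Examples are the locally optimal conjugate gradient method and the nonlinear Arnoldi method of Voss (2004), used for the largest eigenvalue.

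## 3 Necessity of the Schwarzian condition

A particular problem may satisfy (4) without satisfying (6). We therefore fix the nonlinearity and vary the linear problem to which it is attached.

Let $\Sigma(s)$ be a continuous nonincreasing symmetric matrix function of order $p$. Suppose that it is $C^3$, with $\Sigma'<0<\Sigma''$, on an open interval $J_0\subset J$. Consider the problems of any order with

$$B(s)=B_0+G\Sigma(s)G^T, \tag{15}$$

and their gaps with $[\alpha,\beta]\subset J_0$.

**Theorem 5** *If $\Sigma$ satisfies (6) on $J_0$, then for every problem (15) and every such gap, the conclusion of Theorem 1 holds for all sufficiently negative $\mu_{\min}$.*

*Otherwise there are a problem (15) with $A=T=I$, consecutive eigenvalues $\alpha<\beta$ in $J_0$, and a vector $u$ with $\mu(u)\in(\alpha,\beta)$, for which the PINVIT estimate with $\gamma=0$ fails for all sufficiently negative $\mu_{\min}$.*

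PROOF. Condition (6) passes from $\Sigma$ to $B$. The second form in (8), at $(y,z)$, equals

$$(B-\mu_{\min}A)[y]+2(G^Ty,\Sigma'G^Tz)+\Big(\frac{\Sigma''}{2}+\frac{\Sigma'}{s-\mu_{\min}}\Big)[G^Tz].$$

Since $\Sigma''>0$ on $[\alpha,\beta]$, it is nonnegative when $\mu_{\min}$ is sufficiently negative. Theorem 1 gives the first assertion.

Now let (6) fail at $\mu\in J_0$. Define $S$ and $N$ as in Lemma 3, with $\Sigma$ in place of $B$. At $\mu$ we have $S=-\Sigma'$, $S'=-\Sigma''/2$ and $S''=-\Sigma'''/3$. By (8) and (10), $N''(\mu)[w]>0$ for some $w$. Hence, for a small $h>0$ and $\alpha=\mu-h$, $\beta=\mu+h$,

$$2N(\mu)[w]<(N(\alpha)+N(\beta))[w]. \tag{16}$$

Set

$$X_+=\tfrac43\big(2N(\beta)+N(\alpha)\big),\qquad X_-=\tfrac43\big(N(\beta)+2N(\alpha)\big),$$

$$G=\begin{pmatrix}X_+^{1/2}\\X_-^{1/2}\end{pmatrix},\qquad C=(\mu+3h)I_p\oplus(\mu-3h)I_p,$$

and

$$B(s)=C+G(\Sigma(s)-\Sigma(\mu))G^T=C-(s-\mu)GN(s)^{-1}G^T.$$

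For $s=\alpha$ and $s=\beta$, direct substitution gives $(s-\mu)G^T(C-sI)^{-1}G=N(s)$. Therefore $\Phi(s)(C-sI)^{-1}G=0$ at both points. Thus $\alpha$ and $\beta$ are eigenvalues of multiplicity $p$, and there are no others.

Take $u=Gw$ and $r=\Phi(\mu)u$. Then $\|r\|^2=9h^2\|u\|^2$ and $\|u\|^2=4(N(\alpha)+N(\beta))[w]$. By the Cauchy–Schwarz inequality and (16),

$$\Phi'(\mu)[u]=\|u\|^2+N(\mu)^{-1}[G^Tu]\ge\|u\|^2+\frac{\|u\|^4}{N(\mu)[w]}>9\|u\|^2.$$

Consequently,

$$\|r\|^2<h^2\,\Phi'(\mu)[u]. \tag{17}$$

Append two uncoupled coordinates on which $B$ equals $\alpha$ and $\beta$. Components of $u$ in these coordinates add the same amount to both sides of (17). Choose them so that $\Phi(\mu)[u]=0$, that is, $\mu(u)=\mu$.

Let $\vartheta<1$ be the ratio of the left side of (17) to the right side. Put $\omega=1/(\mu-\mu_{\min})$. As $\omega\to0$, implicit differentiation gives

$$\mu(u-\omega r)=\mu+2\vartheta h^2\omega+O(\omega^2).$$

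Hence

$$\frac{\Delta(\mu')}{\Delta(\mu)}=1-4\vartheta h\omega+O(\omega^2),\qquad q^2=1-4h\omega+O(\omega^2).$$

So (4) fails for all small $\omega>0$. □

## 4 Preconditioned Lanczos and subspace iterations

We now drop (6) and (7). For a subspace $\mathcal U$, let $\mu(\mathcal U)$ be the largest $s$ such that $\Phi(s)\le0$ on $\mathcal U$.

Fix a block size $l\ge1$ and a number $m\ge1$ of inner steps. Given an $l$-dimensional subspace $\mathcal U^{(i)}$, put $\mu^{(i)}=\mu(\mathcal U^{(i)})$ and form

$$\mathcal K^{(i)}=\sum_{j=0}^m\big(T^{-1}\Phi(\mu^{(i)})\big)^j\,\mathcal U^{(i)}. \tag{18}$$

Let $\mathcal U^{(i+1)}$ maximize $\mu(\mathcal U)$ over the $l$-dimensional subspaces of $\mathcal K^{(i)}$. Then $\mu^{(i+1)}$ is the $l$th eigenvalue of the projected problem, and $\mu^{(i+1)}\le\mu_l$. One restart takes $lm$ preconditioner solves.

For constant $B$ and $l=1$, this is the preconditioned Lanczos method studied by Knyazev (1987) and Golub and Ye (2002). The method does not depend on the scaling of $T$, so we assume $T\le A\le\kappa T$. The same $T$ is used in all steps.

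Let $k\geq 1$ be the number of eigenvalues above $\alpha$, and take $\beta=\mu_k$. We require only that $B\ge\mu_{\min}A$ on the gap, with $\mu_{\min}\le\alpha$, and the following condition.

**(C)** On $[\alpha,\beta]$, the matrix $\Phi(s)$ is a concave function of $\varphi(s)$, for some continuous strictly increasing $\varphi$ with $\varphi(\alpha)=0$.

If $B$ is convex, (C) holds with $\varphi(s)=s-\alpha$. If $B$ is $C^2$ on $[\alpha,\beta]$, then $\Phi'\ge A$ implies $\Phi''\le c\,\Phi'$ for some $c>0$, and (C) holds with $\varphi(s)=e^{c(s-\alpha)}-1$. The method itself does not use $\varphi$.

Let $\chi_1(s)\ge\dots\ge\chi_n(s)$ be the eigenvalues of $-T^{-1}\Phi(s)$. Exactly $k$ of them are positive in the gap, and $\chi_k(\beta)=0$. We measure the error by

$$E(s)=\frac{\chi_1(s)\cdots\chi_k(s)}{\sqrt{\varphi(s)}}.$$

The usual conjugate gradient factor for $m$ steps is

$$\varepsilon_m=\frac{2\sigma^m}{1+\sigma^{2m}},\qquad \sigma=\frac{\sqrt\kappa-\sqrt\xi}{\sqrt\kappa+\sqrt\xi}.$$

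**Theorem 6** *Under these assumptions, let $\mu^{(i)}\in(\alpha,\mu_k)$. Then $\mu^{(i+1)}>\mu^{(i)}$, and either $\mu^{(i+1)}\ge\mu_k$ or*

$$E(\mu^{(i+1)})\le\frac{1+\varepsilon_m}{2}\,E(\mu^{(i)}). \tag{19}$$

*Consequently, if $\alpha<\mu^{(0)}\le\mu^{(i)}<\mu_k$, then*

$$\prod_{j=1}^k\big(\mu_j-\mu^{(i)}\big)\le\Big(\frac{1+\varepsilon_m}{2}\Big)^{i}\,\kappa^k\sqrt{\frac{\varphi(\mu_k)}{\varphi(\mu^{(0)})}}\;\prod_{j=1}^k\big(\theta_j(\mu^{(0)})-\mu^{(0)}\big). \tag{20}$$

The proof is geometric. The cones $\{u:\Phi(s)[u]\le0\}$ shrink as $s$ grows. The inner steps produce a vector near the axis of the current cone, and this vector is not interior to the next cone. The following lemma measures how much the cone must shrink for this to happen. Vectors are split into blocks of sizes $k$ and $n-k$, and $|\cdot|$ is the Euclidean norm.

**Lemma 7** *Let $H=(-I_k)\oplus I_{n-k}$ and $\widehat H=H+D$, where $D\ge0$. Suppose that $H-\rho\widehat H$ has at most $k$ negative eigenvalues for some $0<\rho<1$. Suppose also that $\widehat H[v]\ge0$ for some $v=(v_1,v_2)$ with $|v_1|=1$ and $|v_2|\le\varepsilon<1$. Define the matrix $R$ of order $k$ by*

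$$R[x]=-\min_y\widehat H[(x,y)].$$

*Then $R\le I$, and the smallest eigenvalue $r$ of $R$ satisfies*

$$r\le\frac{1+\varepsilon}{1+\rho}. \tag{21}$$

PROOF. The inequality $R\le I$ follows from $\widehat H\ge H$. By a limit we may assume $\varepsilon>0$. We may also assume $r>\varepsilon$, since (21) is immediate otherwise.

The minimizing pairs in the definition of $R$ form a $k$-dimensional subspace $\mathcal X$. On it, $H\le\widehat H<0$ and

$$D[(x,t)]\le(1-r)|x|^2-|t|^2.$$

By hypothesis, $(1-\rho)H-\rho D\ge0$ on some $(n-k)$-dimensional subspace $\mathcal Y$. Put $\tau=1/\rho-1$. On $\mathcal Y$ we have $H\ge0$ and

$$D[(z,y)]\le\tau\big(|y|^2-|z|^2\big).$$

The signs of $H$ show that $\mathbb R^n=\mathcal X\oplus\mathcal Y$. Decompose $v=(x,t)+(z,y)$ accordingly, and put $d=1-\varepsilon$. Since $D\ge0$,

$$\begin{aligned}
1-\varepsilon^2\le D[v]&\le\Big(1+\frac\tau d\Big)D[(x,t)]+\Big(1+\frac d\tau\Big)D[(z,y)]\\
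&\le\Big(1+\frac\tau d\Big)\Big((1-r)|v_1-z|^2-d|z|^2+d|v_2-t|^2-|t|^2\Big).
\end{aligned}$$

For $0\le a<b$, maximization over $z$ gives

$$a|f-z|^2-b|z|^2\le\frac{ab}{b-a}|f|^2.$$

Apply this with $(a,b)=(1-r,d)$ and with $(a,b)=(d,1)$. We obtain

$$1-\varepsilon^2\le(d+\tau)\Big(\frac{1-r}{r-\varepsilon}+\varepsilon\Big)
=\Big(\frac1\rho-\varepsilon\Big)\frac{(1-\varepsilon)(1+\varepsilon-r)}{r-\varepsilon}.$$

Solving for $r$ gives (21). □

PROOF of Theorem 6. Write $\mu=\mu^{(i)}$ and $\mu'=\mu^{(i+1)}$. For $s<s'$ we have $\Phi(s')-\Phi(s)\ge(s'-s)T$, so each $\chi_j(s)+s$ is nonincreasing. Also $\chi_j(\mu_j)=0$ for $j\le k$, $\chi_{k+1}(\alpha)\le0$, and $\Phi(\mu)\le\kappa(\mu-\mu_{\min})T$. Hence

$$\chi_j(\mu)\ge\mu_j-\mu\quad(j\le k),\qquad
\mu-\alpha\le-\chi_j(\mu)\le\kappa(\mu-\mu_{\min})\quad(j>k). \tag{22}$$

It follows that $M=T^{-1}\Phi(\mu)+(\beta-\mu)I$ has $k$ nonpositive eigenvalues, and that the others lie in $[\beta-\alpha,\ \kappa(\beta-\mu_{\min})]$. Let $p$ be the Chebyshev polynomial of degree $m$ for this interval, normalized by $p(0)=1$. If the interval is a point, take the linear polynomial that vanishes there. Then $|p|\le\varepsilon_m$ on the interval and $p\ge1$ on $(-\infty,0]$.

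Use a basis of eigenvectors of $T^{-1}\Phi(\mu)$, scaled so that the form $\Phi(\mu)$ becomes the matrix $H$ of Lemma 7. In this basis the form $T$ is diagonal, with leading block $X^{-1}$, where $X=\operatorname{diag}(\chi_1(\mu),\dots,\chi_k(\mu))$.

Every $(x,y)\in\mathcal U^{(i)}$ satisfies $|y|\le|x|$. Therefore $\mathcal W=p(M)\mathcal U^{(i)}$ is an $l$-dimensional subspace of $\mathc K^{(i)}$ on which $|y|\le\varepsilon_m|x|$. As $\varepsilon_m<1$, we get

$$\mu'\ge\mu(\mathcal W)>\mu.$$

The first of these inequalities shows that $\Phi(\mu')[v]\ge0$ for some nonzero $v\in\mathcal W$.

Assume that $\mu'<\mu_k$, and put $\rho=\varphi(\mu)/\varphi(\mu')$. By (C),

$$\Phi(\mu)-\rho\,\Phi(\mu')\ge(1-\rho)\Phi(\alpha).$$

The right side has exactly $k$ negative eigenvalues. Thus Lemma 7 applies with $\widehat H=\Phi(\mu')$ and $\varepsilon=\varepsilon_m$.

By the definition of $R$, we have $-\Phi(\mu')\le R\oplus0$. By the Courant–Fischer theorem, the positive numbers $\chi_1(\mu'),\dots,\chi_k(\mu')$ are bounded by the corresponding eigenvalues of $XR$. In particular $0<R\le I$, and

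$$\prod_{j=1}^k\frac{\chi_j(\mu')}{\chi_j(\mu)}\le\det R\le r\le\frac{1+\varepsilon_m}{1+\rho}\le\frac{1+\varepsilon_m}{2\sqrt\rho}.$$

This is (19). To obtain (20), iterate (19) and use (22), the monotonicity of $\varphi$, and the bound $\chi_j(s)\le\kappa(\theta_j(s)-s)$ for $j\le k$. □

**Corollary 8** *Let $B$ be convex, $k=l=1$, and $m=\lceil\sqrt{\kappa/\xi}\,\rceil$. From every initial vector with $\mu^{(0)}\in(\alpha,\mu_1)$,*

$$\mu_1-\mu^{(i)}\le\Big(\frac23\Big)^i\kappa\sqrt{1+\Delta(\mu^{(0)})}\;\big(\theta_1(\mu^{(0)})-\mu^{(0)}\big). \tag{23}$$

*If instead $B$ is $C^2$ with $\Phi''\le c\,\Phi'$ on $[\alpha,\mu_1]$, where $c>0$, then (23) holds with the additional factor $e^{c(\mu_1-\mu^{(0)})/2}$.*

PROOF. We have $\sigma\le e^{-2\sqrt{\xi/\kappa}}$, so $\varepsilon_m\le2e^{-2}<1/3$. Apply (20). In the second case, use that $(1-e^{-t})/t$ decreases for $t>0$. □

Thus each further digit in (23) costs $O(\sqrt{\kappa/\xi})$ preconditioner solves, compared with $O(\kappa/\xi)$ in (4).

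**Remark 9** The proof applies to any trial subspace containing (18). It also applies, with $\varepsilon_m$ replaced by zero, when $l=k$ and $\mathcal U^{(i+1)}$ is the invariant subspace for the negative eigenvalues of $T^{-1}\Phi(\mu^{(i)})$. For $k=1$ this is the classical safeguarded iteration. It therefore halves $E$ at every step, however narrow the gap.

For $k>1$, estimate (20) controls a product of errors. The rate it gives for $\mu_k-\mu^{(i)}$ deteriorates if $\mu_k$ is multiple.

**Remark 10** Theorem 6 extends to the usual definite problems. Let $\Phi$ be $C^2$ on a compact interval, with $\Phi'(s)[u]>0$ whenever $u\ne0$ and $\Phi(s)[u]=0$. By Finsler's lemma, for each $s$ there is a scalar $g$ with $\Phi'(s)+g\Phi(s)>0$. A partition of unity gives a smooth choice $g(s)$.

Multiplying $\Phi$ by $\exp\int g$ and by a large constant, we obtain $\Phi'\ge A$. This is the form (1). The iterates are unchanged, although $\xi$ and $c$ depend on the multiplier.

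Monotonicity alone cannot give a uniform estimate such as (23).

**Proposition 11** *For every integer $K\ge1$ there is a problem with smooth nonincreasing $B$, $A=T=I$, $k=l=1$ and $\xi\ge1/(4K)$, and an initial vector with $\Delta(\mu^{(0)})\le1$, such that for every $m$,*

$$\mu_1-\mu^{(K)}\ge\frac{1}{2e^2}\big(\theta_1(\mu^{(0)})-\mu^{(0)}\big).$$

PROOF. Let $g=1/K$, and use coordinate vectors $e_0,\dots,e_{K+1}$. Put

$$H_0=\operatorname{diag}(-g,g,\dots,g),\qquad \mathcal E_i=\operatorname{span}\{e_0,\dots,e_{i+1}\}.$$

Suppose that $H_i$ equals $gI$ on $\mathcal E_i^\perp$ and has one negative eigenvalue $-x_i$, with unit eigenvector $v_i\in\mathcal E_i$. For $i<K$, set

$$w_i=\sqrt{x_i}\,v_i+e_{i+2},\qquad H_{i+1}=H_i+w_iw_i^T.$$

Then $H_{i+1}\ge0$ on $\mathcal E_i$. The eigenvalues $-x_i$ and $g$ are replaced by $-x_{i+1}$ and $1+g+x_{i+1}$, where $x_{i+1}(1+g+x_{i+1})=x_i$. Hence

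$$e^{-2}g\le x_K\le g,\qquad H_K\le(1+2g)I.$$

Choose $0<h<x_K/(2K)$ and a smooth nondecreasing function $\psi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. On $J=(-2,\infty)$, define

$$B(s)=-H_0-\sum_{i=0}^{K-1}\psi(s/h-i)\,w_iw_i^T.$$

The eigenvalues of (1) are $\mu_1=x_K$ and $\alpha=-g$, the latter with multiplicity $K+1$. We may take $\mu_{\min}=-1-2g$, so that $\xi\ge g/4$. The vector $e_0+e_1$ has $\mu^{(0)}=0$, and $\theta_1(0)=g$.

For $s\le ih$, the matrix $\Phi(s)$ preserves $\mathcal E_i$, while $\Phi((i+1)h)>0$ on $\mathcal E_i$. By induction, $\mathcal U^{(i)}\subset\mathcal E_i$ and $\mu^{(i)}\le ih$ for $i\le K$. Thus $\mu_1-\mu^{(K)}\ge x_K/2$. □

## 5 Examples

We return to the variable $\lambda$. Let

$$F(\lambda)=A-\int\frac{\lambda}{1-\lambda t}\,dX(t),\qquad 0<\lambda<\Lambda, \tag{24}$$

where $dX$ is a finite positive semidefinite matrix measure on $[-1/b,1/\Lambda]$, and $b,\Lambda\in(0,\infty]$. Let $\lambda(u)$ be the root of $F(\lambda)[u]=0$.

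**Corollary 12** *Let $\lambda_k<\lambda_{k+1}$ be consecutive eigenvalues of (24), and let $\lambda=\lambda(u)$ lie strictly between them. Under (2), the iterate $u'=u-T^{-1}F(\lambda)u$ has $\lambda'=\lambda(u')<\lambda$, and*

$$\frac{\lambda'-\lambda_k}{\lambda_{k+1}-\lambda'}\le q^2\,\frac{\lambda-\lambda_k}{\lambda_{k+1}-\lambda},\qquad
q=1-(1-\gamma)\frac{1-\lambda_k/\lambda_{k+1}}{1+\lambda_k/b}.$$

PROOF. Put $s=1/\lambda+1/b$ and $\Phi(s)=sF(\lambda)$. Then $B$ is an integral of functions of the form (9), so Theorem 1 applies with $\mu_{\min}=0$. The quotient $\Delta(\mu')/\Delta(\mu)$ is a cross-ratio, and is unchanged by the substitution. □

*Rational vibration problems.* Below its first pole, the function

$$F(\lambda)=A-\lambda M_0-\sum_j\frac{\lambda}{\sigma_j-\lambda}M_j,\qquad M_j\ge0,\quad\sigma_j>0,$$

has the form (24) with $b=\infty$. The factor is exactly the linear one, $\gamma+(1-\gamma)\lambda_k/\lambda_{k+1}$, however close the poles are. This case can also be derived from the standard linearization of rational problems; see Su and Bai (2011).

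*Interior eigenvalues.* Let $H$ be a symmetric $2\times2$ block matrix with $H_{22}\le-bI<0$, as occurs for Dirac-type operators. Its positive eigenvalues are those of

$$F(\lambda)=H_{11}-\lambda I+H_{12}(\lambda I-H_{22})^{-1}H_{21}.$$

Assume that $A=F(0)$ is positive definite. Diagonalizing $H_{22}$ gives (24) with $\Lambda=\infty$. Corollary 12 then applies to these interior eigenvalues of $H$, with a positive definite preconditioner and a factor independent of $\|H\|$.

*Split forms.* Let $B(s)=B_0+\sum_jf_j(s)B_j$, with $B_j\ge0$ and $f_j'<0$ for $j\geq 1$. Condition (6) holds if $2f_j'f_j'''\ge3(f_j'')^2$ for all $j$.

This inequality is true for $s^{-p}$, $p>0$, exactly when $p\le1$. It is also true for $-s-s^3$ on $(-1/\sqrt6,0)$, a function that arises from no definite linearization. It is false for the delay term $e^{-s}$. By Theorem 5, the sharp linear estimate can fail for delay terms and for $p>1$. These functions are convex, so Theorem 6 and Corollary 8 still apply.

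## Conclusion

Among the decreasing convex nonlinearities of Section 3, the sign of the matrix Schwarzian derivative decides whether the Knyazev–Neymeyr estimate survives. Acceleration needs less. Under condition (C), the restarted preconditioned Lanczos method reduces the error measure $E$ at the conjugate gradient order from every point of a gap. The factor in (19) is not asymptotically sharp, and no accelerated estimate is proved here for the locally optimal three-term method.
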